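# Optimal Margins and Class-Wise Minimax Rates for Long-Tailed Classification via Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When classes differ in size, a common remedy is to demand larger margins from the rare ones. The best-known rule gives a class with $N_y$ examples a margin proportional to $N_y^{-1/4}$. It was derived by minimizing an upper bound for two classes. It has remained unclear which rule is right for $C$ classes, and how small the error of each class can be. We answer both questions for one-versus-rest separable data by localizing leave-one-out analysis to individual classes. First, we determine the worst-case error of the max-margin classifier for arbitrary margins, up to universal constants, in the regime of large norms and samples. The only minimax-optimal exponent for the balanced error is $1/2$. The exponent $1/4$ can lose the fourth root of the imbalance ratio, and on the worst class every fixed choice of margins can lose a factor $\sqrt C$. Second, we remove this last factor with a multiplicative adjustment obtained from one linear system. The resulting classifier has expected error $O(d_y/N_y)$ on every class $y$, where $d_y$ is the VC dimension of that class alone. This rate is minimax optimal and does not depend on $C$.

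## 1 Introduction

Many recognition tasks have a few large classes and a long tail of small ones. Since all classes matter at test time, performance is measured by the balanced error or by the error of the worst class. A standard approach assigns each class its own margin $\gamma_y>0$. For linear and kernel models on separable data, it takes the form

$$\min_{W=(w_1,\dots,w_C)}\ \frac12\sum_y\|w_y\|^2\quad\text{s.t.}\quad \langle w_{y_i}-w_z,x_i\rangle\ge\gamma_{y_i}\quad\text{for all } i \text{ and } z\ne y_i. \tag{1}$$

*Which margins are optimal, and what error can each class attain?* Cao et al. [2] derived $\gamma_y\propto N_y^{-1/4}$ for two classes and extended it to many classes by analogy. They also noted that a different upper bound would give the exponent $1/3$. Later work reached other rules, as summarized in Tab. 1. To our knowledge, **none of these rules has been shown to be optimal, or suboptimal, in a distribution-free multiclass setting**.

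**Table 1.** Existing analysis of class-dependent margins.

| Reference | Basis of the analysis | Margin rule |
|---|---|---|
| [2] | upper bound, two classes | $N_y^{-1/4}$ or $N_y^{-1/3}$ |
| [4], [5] | Gaussian mixtures | depends on the model |
| [6], [7] | geometry of learned features | $N_y^{-1/2}$ |
| This paper | matching upper and lower bounds | $N_y^{-1/2}$ (balanced), $N_y^{-1}$ (worst class) |

The difficulty is that existing bounds charge every class for the complexity of the whole model. Wang et al. [1] met a similar difficulty when studying surrogate losses. They replaced global calibration and Lipschitz conditions by conditions stated within each class. Their work does not consider minimax rates or worst-class error. We carry their idea to these questions by localizing the count of leave-one-out mistakes.

The contributions are as follows.

- **Optimal margins.** We give a formula for the worst-case error of (1), tight up to constants, for arbitrary margins and test priors. It determines the optimal exponent.
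- **Class-wise minimax rates.** One classifier has expected error at most $(4d_y+8)/N_y$ on every class. The standard guarantee is of order $\sum_z d_z/N_y$. We also prove a matching lower bound and a high-probability version.
- **A learning algorithm.** This classifier post-processes arbitrary one-versus-rest detectors in polynomial time. Its guarantee relative to those detectors holds for every distribution, including noisy ones.

## 2 Related Work

### 2.1 Class-Dependent Margins

Uneven margins go back at least to [3]. **Bound-based methods** select them by optimizing a Rademacher bound [2], [8], [9]. **Model-based methods** compute the test error for Gaussian mixtures [4], [5]. **Geometric methods** study the configuration of learned features. In particular, the square-root rule already appears in [6], [7] as a way to prevent minority classes from collapsing. Our contribution is its statistical optimality and the price of departing from it. Chatterji et al. [10] prove minimax lower bounds for two classes in a nonparametric model.

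### 2.2 Class-Wise Guarantees

Known bounds for a single class, or for the worst class, involve the complexity of the full multiclass model [2], [11]. Likewise, the classical analysis of one-versus-rest bounds the total error by the *sum* of the binary errors [12], [13]. For the balanced error, it suffices to resolve conflicts in favor of rarer classes, an ordering used in [14]. This does not protect each class separately.

Collaborative learning [15] controls every group by sampling adaptively, whereas our sample is fixed. Multi-group learning [16] assumes that group membership is visible at test time, whereas our groups are the unknown labels.

Our proofs use the leave-one-out argument for support vector machines [17]. Our adjustment is a form of PageRank, related to spectral ranking from comparisons [18], [19]. The high-probability version uses the smallest-last ordering of graphs [20].

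## 3 Preliminary

The training set consists of $N\ge2$ i.i.d. examples from a distribution $\mathcal D$ on $\mathcal X\times\{1,\dots,C\}$, where $C\ge2$. The class priors are $\pi_y>0$, and $N_y:=N\pi_y$ is the expected size of class $y$. For a classifier $h$ and a test prior $q$, define

$$\mathcal R_y(h):=\mathbb P[h(X)\ne y\mid Y=y],\qquad \mathcal R_q(h):=\sum_yq_y\mathcal R_y(h).$$

Uniform $q$ gives the balanced error $\mathcal R_{\rm bal}$. The worst-class error of a learner is $\max_y\mathbb E\mathcal R_y$, with the expectation over training. The symbols $\lesssim$ and $\asymp$ hide universal constants only, and $\odot$ is the entrywise product.

Each class has its own complexity, measured in one of two ways.

**Assumption 1 (Class-Wise Separability).** Inputs lie in the unit ball of a Hilbert space. For each $y$ there is $w_y^*$ with $\|w_y^*\|\le B_y$ such that, almost surely, $\langle w_y^*,X\rangle\ge1$ if $Y=y$ and $\langle w_y^*,X\rangle\le0$ otherwise.

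**Assumption 2 (Class-Wise Realizability).** For each $y$, a known binary class $\mathcal H_y$ of VC dimension at most $d_y$, with $d_y\ge1$, contains a function equal to $\mathbf 1[Y=y]$ almost surely.

The classifier associated with (1) predicts $\arg\max_y\langle w_y,x\rangle$, with ties broken uniformly at random. Its margins may depend on the numbers $N_y$ but not on the sample. We study two questions.

- **(RQ1)** Which margins make (1) minimax optimal?
- **(RQ2)** Can one classifier give every class an error that depends only on its own size and complexity?

Sec. 4 provides the benchmark, Sec. 5 answers (RQ1), and Sec. 6 answers (RQ2).

## 4 Minimax Analysis

A learner can be perfect on one class by always predicting it. A class-wise lower bound must therefore involve a second class. The next theorem, proved in Appendix A, has this form. Class indices are cyclic.

**Theorem 1 (Class-Wise Lower Bound).** Let $k_y\ge1$ be integers with $N_y\ge2k_y$. There is a finite family of distributions with priors $\pi$ that satisfies Asm. 1 with $B_y^2=2(k_y+k_{y-1}+1)$ and Asm. 2 with $d_y=k_y+k_{y-1}$, and has the following property. For every learner and every $y$,

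$$\bar{\mathcal R}_y\ge\frac{k_y}{N_y}\Big(\frac14-4\bar{\mathcal R}_{y+1}\Big), \tag{2}$$

where $\bar{\mathcal R}_y$ is the average of $\mathbb E\mathcal R_y$ over the family.

Since $k_y/N_y\le1/2$, Eq. (2) gives $\bar{\mathcal R}_y+2\bar{\mathcal R}_{y+1}\ge k_y/(4N_y)$. For a common norm bound $B$ with $N_y\ge B^2\ge6$, take $k_y=\lfloor(B^2-2)/4\rfloor\ge B^2/10$. Then every learner satisfies

$$\sup_{\mathcal D}\mathbb E\mathcal R_{\rm bal}\ge\frac{B^2}{120\,C}\sum_y\frac1{N_y},\qquad \sup_{\mathcal D}\max_y\mathbb E\mathcal R_y\ge\frac{B^2}{120\min_yN_y}. \tag{3}$$

## 5 Margin Analysis

### 5.1 Global Leave-One-Out Analysis

Take a sample of size $N+1$. Let $M_y$ count the examples of class $y$ on which, after that example is deleted and (1) is solved again, some other class scores at least as high as $y$. By exchangeability,

$$\mathbb E\mathcal R_y\le\frac{\mathbb EM_y}{(N+1)\pi_y}\le\frac{\mathbb EM_y}{N_y}. \tag{4}$$

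The classical argument [17], applied to (1), gives

$$\sum_y\gamma_y^2M_y\le2\|W\|^2\le2\|B\odot\gamma\|^2. \tag{5}$$

This already suggests the square-root rule. However, it cannot decide whether other rules are worse, because it is not tight for them. For example, with equal margins and norms it allows one class to make order $CB^2$ mistakes. The correct order is $\sqrt C\,B^2$.

### 5.2 Localized Leave-One-Out Analysis

We instead examine the optimality condition of each $w_y$ separately. The proofs for this section are in Appendix B.

**Lemma 1 (Localized Mistake Bound).** Under Asm. 1, the solution of (1) satisfies $M_y\le2B_y\|w_y\|/\gamma_y$ for every $y$.

Thus class $y$ is affected by the other classes only through the norm of its own weight vector. The resulting bound is tight. Let $\mathcal W(\gamma,q)$ be the supremum of $\mathbb E\mathcal R_q$ for (1) over all distributions with priors $\pi$ that satisfy Asm. 1.

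**Theorem 2 (Worst-Case Error for Arbitrary Margins).** Define

$$\Psi(\gamma,q):=\Big(\sum_yB_y^2\gamma_y^2\Big)^{1/2}\Big(\sum_y\frac{q_y^2B_y^2}{\gamma_y^2N_y^2}\Big)^{1/2}.$$

Then $\mathcal W(\gamma,q)\le2\Psi(\gamma,q)$. If $B_y\ge6\sqrt C$ and $N_y\ge B_y\|B\odot\gamma\|/\gamma_y$ for all $y$, then also $\mathcal W(\gamma,q)\ge\Psi(\gamma,q)/432$.

**Remark 1.** Up to a factor of two, the condition on $N_y$ says that the upper bound for class $y$ is below one. For fixed $\pi$, $B$ and margin ratios, it holds for all large $N$.

### 5.3 Application to Margin Rules

By the Cauchy–Schwarz inequality, $\Psi(\gamma,q)\ge\sum_yq_yB_y^2/N_y$. For positive $q$, equality holds exactly when

$$\gamma_y\propto\sqrt{q_y/N_y}. \tag{6}$$

Notably, this choice does not depend on the unknown $B_y$.

**Corollary 1 (Optimal Exponent).** Suppose that $B_y=B$ for all $y$ and that the conditions of Thm. 2 hold. Let $\rho:=\max_yN_y/\min_yN_y$.

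(a) The minimax balanced error is $\asymp\frac{B^2}{C}\sum_yN_y^{-1}$. The worst-case balanced error of (1) exceeds it by a factor

$$\asymp\ \Lambda(\gamma):=\frac{(\sum_y\gamma_y^2)^{1/2}\,(\sum_y\gamma_y^{-2}N_y^{-2})^{1/2}}{\sum_yN_y^{-1}}.$$

(b) For $\gamma_y=N_y^{-a}$, we have $\Lambda\le\rho^{|a-1/2|}$. For each integer $\rho$, some profile with $\rho+1$ classes has $\Lambda\ge\frac12\rho^{|a-1/2|}$.

(c) The supremum over distributions of the worst-class error of (1) is $\asymp B^2\|\gamma\|\max_y(\gamma_yN_y)^{-1}$. This expression is minimized by $\gamma_y\propto1/N_y$, where it equals $B^2(\sum_yN_y^{-2})^{1/2}$.

The corollary gives the following insights.

**(In1) Which exponent is right?** For the balanced error, only $a=1/2$ is minimax optimal over all profiles. Equal margins can lose $\rho^{1/2}$, the exponent $1/4$ can lose $\rho^{1/4}$, and the exponent $1/3$ can lose $\rho^{1/6}$.

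**(In2) Why is this hard to see in simple settings?** For two classes, $\Lambda\le2$ for every $a\in[0,1]$, so two-class rates cannot identify the exponent. For geometrically decaying class sizes and $a\in(0,1)$, letting $C\to\infty$ and then $\rho\to\infty$ gives $\Lambda^2\to1/(4a(1-a))$. This is only $4/3$ at $a=1/4$. The large gaps occur when many large classes compete with a few small ones.

**(In3) Do fixed margins protect every class?** No. When all $N_y$ are equal, part (c) is at least $\sqrt C\,B^2/N_y$ for every choice of margins. Sec. 6 attains order $B^2/N_y$.

Rule (6) also has a guarantee without separability, provided that the loss is re-weighted with the same exponent. Write $m(W;x,y):=\min_{z\ne y}\langle w_y-w_z,x\rangle$.

**Proposition 1.** Let $\|X\|\le1$, $q_y>0$ and $\gamma_y=\sqrt{q_y/N_y}$. For every distribution with priors $\pi$, the minimizer of

$$\tfrac12\|W\|^2+\tfrac12\sum_i\gamma_{y_i}\big(\gamma_{y_i}-m(W;x_i,y_i)\big)_+$$

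satisfies

$$\mathbb E\mathcal R_q\le2\inf_V\Big\{\|V\|^2+\sum_yq_y\,\mathbb E\big[(1-m(V;X,y)/\gamma_y)_+\,\big|\,Y=y\big]\Big\}.$$

## 6 Methodology

By (In3), answering (RQ2) takes more than tuning the margins of (1) to the class sizes. We therefore fit an adjustment to the observed confusions.

Let $g_y:\mathcal X\to\{0,1\}$ be any detector for class $y$, and let $\varepsilon_y:=\mathbb P[g_y(X)\ne\mathbf 1[Y=y]]$ be its error. The danger is that the false alarms of many detectors all fall on one class. Alg. 1 raises the priority of such a class until its losses are comparable to its own false alarms.

**Algorithm 1 (Localized Multiplicative Adjustment).**

*Input:* detectors $g_1,\dots,g_C$, an independent sample $(x_j,y_j)_{j\le n}$, and $\lambda>0$.

1. For $z\ne y$, set $A_{yz}:=\#\{j:y_j=y,\ g_z(x_j)=1\}$. Set $A_{yy}:=0$.
2. Set $o_z:=\sum_yA_{yz}$, the number of false alarms of $g_z$.
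3. Solve the linear system
$$(o_y+\lambda)\beta_y=1+\sum_zA_{yz}\beta_z,\qquad y=1,\dots,C. \tag{7}$$
4. Output $h(x)\in\arg\max_y\beta_yg_y(x)$.

The system has a unique solution, and that solution is positive. This fact and the results below are proved in Appendix C.

**Theorem 3 (Localized One-Versus-Rest Bound).** For every distribution, all fixed detectors and every class $y$, Alg. 1 satisfies

$$\pi_y\,\mathbb E\mathcal R_y(h)\le\Big(1+\frac2\lambda\Big)\Big(\varepsilon_y+\frac\lambda{n+1}\Big).$$

The classical inequality $\sum_y\pi_y\mathcal R_y\le\sum_y\varepsilon_y$ thus holds **term by term**, up to a factor arbitrarily close to one and an additive $O(\lambda/n)$ for $\lambda\ge1$.

**Corollary 2 (Class-Wise Minimax Rate).** Under Asm. 2, there is a single learner with

$$\mathbb E\mathcal R_y\le\frac{4d_y+8}{N_y}\qquad\text{for every }y.$$

Under Asm. 1, a polynomial-time learner has $\mathbb E\mathcal R_y\le(32B_y^2+16)/N_y$ for every $y$. Neither learner needs $\pi$ or the test prior.

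**Remark 2.** These bounds match both parts of (3). They are also optimal class by class. Suppose that a learner guarantees $\mathbb E\mathcal R_y\le r_y\le1/32$ for all $y$ on the family of Thm. 1. Then (2) forces $r_y\ge k_y/(8N_y)$, which settles the case of equal complexities.

For unequal complexities $2\le d_1\le\dots\le d_C$ with $N_y\ge d_y$, take $k_y=\lfloor d_y/2\rfloor$ for $y<C$ and $k_C=k_1$. This gives $r_y\gtrsim d_y/N_y$ for every $y<C$. The exception is necessary, since with two classes the simpler detector serves both.

Controlling all classes on the same training set costs only an additive logarithm.

**Theorem 4 (Simultaneous Guarantee).** Under Asm. 2, for every $\delta\in(0,1)$ there is a learner such that, with probability at least $1-\delta$,

$$\mathcal R_y\lesssim\frac{d_y+\ln(C/\delta)}{N_y}\qquad\text{for all }y.$$

## 7 Conclusion and Future Work

Counting leave-one-out mistakes class by class determines the worst-case error of class-dependent margins and singles out the exponent $1/2$. It also shows that, in the minimax sense and up to constants, one classifier can be optimal for all classes at once.

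The lower bound in Thm. 2 concerns linear and kernel models without bias terms, and it requires $B_y\ge6\sqrt C$. We have not determined the worst case for smaller norms. The minimax statements assume Asm. 1 or Asm. 2. Lower bounds under label noise, and extensions to learned features, remain open.

## Appendix A: Proof of the Minimax Analysis (Thm. 1)

Take $C$ disjoint blocks, each with $L\ge2(N+\max_yk_y)$ points. In block $y$, choose a uniformly random set $E_y$ of $k_y$ points, independently across blocks. Each point of $E_y$ has label $y$ and mass $1/N$. The other points of block $y$ have label $y+1$ and share equally the mass $\pi_{y+1}-k_{y+1}/N\ge\pi_{y+1}/2$. The class priors are then $\pi$.

Class $y$ consists of $k_y$ points of block $y$ and all but $k_{y-1}$ points of block $y-1$. Sets of this form have VC dimension at most $k_y+k_{y-1}$, which gives Asm. 2. For Asm. 1, embed point $j$ of block $y$ as $(u_y+e_{yj})/\sqrt2$, using orthonormal vectors, and take

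$$w_y^*=\sqrt2\Big(\sum_{j\in E_y}e_{yj}+u_{y-1}-\sum_{j\in E_{y-1}}e_{y-1,j}\Big).$$

Condition on the sample. Let $U$ be the set of unsampled points of block $y$. The number $s=|U\cap E_y|$ is determined by the sample, and by symmetry $U\cap E_y$ is a uniformly random $s$-subset of $U$. Let $\theta$ be the fraction of $U$ that the learner labels $y$, averaged over its internal randomness.

The conditional expected error on class $y$ is at least

$$s(1-\theta)/N_y\ge(s-k_y\theta)/N_y.$$

The conditional expected error on class $y+1$ is at least $\theta(|U|-s)/(2L)\ge\theta/4$. Finally, $\mathbb Es=k_y(1-1/N)^N\ge k_y/4$. Taking expectations gives (2). ∎

## Appendix B: Proofs of the Margin Analysis

### B.1 Proof of Lem. 1 and Eq. (5)

The vectors $\gamma_yw_y^*$ are feasible for (1), so $\|W\|\le\|B\odot\gamma\|$.

Let $\psi_{iz}$ have $x_i$ in block $y_i$, $-x_i$ in block $z$, and zero elsewhere. Then $\|\psi_{iz}\|\le\sqrt2$. The optimality conditions provide multipliers $\alpha_{iz}\ge0$, supported on active constraints, with $W=\sum_{i,z}\alpha_{iz}\psi_{iz}$. With $\alpha_i:=\sum_z\alpha_{iz}$, this reads

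$$w_y=\sum_{i:y_i=y}\alpha_ix_i-\sum_{i:y_i\ne y}\alpha_{iy}x_i. \tag{8}$$

Let $K_i$ be the feasible set with example $i$ deleted. The solution $W^{-i}$ is the projection of $0$ onto $K_i$. By the optimality conditions, $W$ is the projection of $G_i:=\sum_z\alpha_{iz}\psi_{iz}$ onto $K_i$. Projections are non-expansive, so

$$\|W-W^{-i}\|\le\|G_i\|\le\sqrt2\,\alpha_i.$$

If $i$ is counted in $M_y$, then $\langle W^{-i},\psi_{iz}\rangle\le0$ for some $z$, while $\langle W,\psi_{iz}\rangle\ge\gamma_y$. Hence

$$\alpha_i\ge\gamma_y/2. \tag{9}$$

Complementary slackness gives $\sum_i\alpha_i\gamma_{y_i}=\|W\|^2$, and (5) follows.

For the localized bound, take the inner product of (8) with $w_y^*$. By Asm. 1,

$$\sum_{i:y_i=y}\alpha_i\le\langle w_y,w_y^*\rangle\le B_y\|w_y\|.$$

Together with (9), this proves the lemma. ∎

### B.2 Proof of Thm. 2

**Upper bound.** By (4) and Lem. 1,

$$\mathbb E\mathcal R_q\le2\,\mathbb E\sum_y\frac{q_yB_y}{\gamma_yN_y}\|w_y\|.$$

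Apply the Cauchy–Schwarz inequality and $\|W\|\le\|B\odot\gamma\|$.

**First lower bound.** The hypotheses imply $N_y\ge B_y^2\ge72$. Put $\Phi:=\sum_yq_yB_y^2/N_y$.

Give class $y$ exactly $\lfloor B_y^2\rfloor-1\ge B_y^2/2$ points of mass $1/N$, and one further point carrying its remaining mass. Make all points of all classes orthonormal. The sum of the points of class $y$ serves as $w_y^*$.

A point of mass $1/N$ is unsampled with probability at least $1/4$. All its scores are then zero, so it is misclassified with probability at least $1/2$. Therefore

$$\mathcal W\ge\Phi/16. \tag{10}$$

**Second lower bound: construction.** Define

$$b_y:=B_y/2,\qquad\Gamma:=\|b\odot\gamma\|,\qquad\kappa_z:=b_z\gamma_z/\Gamma.$$

Let $c$ be the unit vector proportional to $(q_yB_y/(\gamma_yN_y))_y$. Let $Z:=\{z:\kappa_z^2\ge1/(2C)\}$. Then $\sum_{z\in Z}\kappa_z^2\ge1/2$, and $b_y\kappa_z\ge2$ for all $y$ and all $z\in Z$.

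Take orthonormal vectors $u_y$, $v_{yz}$ and $e_{yzj}$, where $y\ne z$. Class $y$ has an *anchor* $u_y/b_y$. For each $z\in Z\setminus\{y\}$, it also has *rare points*

$$x_{yzj}:=\frac{c_yu_z+v_{yz}}{b_y\kappa_z}+\frac{e_{yzj}}2,\qquad1\le j\le m_{yz}:=\Big\lfloor\frac{c_yb_y\Gamma\kappa_z^2}{9\gamma_y}\Big\rfloor.$$

All these points lie in the unit ball. Each rare point has mass $1/N$, and each anchor carries the rest of its class. Since

$$m_y:=\sum_{z\in Z\setminus\{y\}}m_{yz}\le\frac{b_y\Gamma}{9\gamma_y}\le\frac{N_y}{36},$$

the anchor of class $y$ has mass at least $\pi_y/2$.

Asm. 1 holds with

$$w_y^*:=b_y\Big(u_y-\sum_{y'\ne y}c_{y'}v_{y'y}+\sum_{z\ne y}\kappa_zv_{yz}\Big).$$

Indeed, this vector has norm at most $\sqrt3\,b_y\le B_y$. Its inner product is $1$ with every point of class $y$ and $0$ with every other point.

**Claim.** *If the anchor of $z$ is sampled and $x_{yzj}$ is not, then $y$ does not attain the highest score at $x_{yzj}$.*

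Suppose that it does. Merge repeated training points, which does not change (1). Put $\bar x:=(c_yu_z+v_{yz})/(b_y\kappa_z)$. By (8), all weight vectors are orthogonal to $e_{yzj}$. Hence

$$\langle w_y-w_{z'},\bar x\rangle\ge0\qquad\text{for all }z'. \tag{11}$$

Consider a sampled point $x_i=x_{yzj'}$. Its coordinate $e_{yzj'}$ occurs in no other training point. By (11), $W$ stays feasible if we reset this coordinate to $2\gamma_y$ in $w_y$ and to $0$ in all other weight vectors. Optimality and (8) then give

$$\alpha_i/2=\langle w_y,e_{yzj'}\rangle\le2\gamma_y.$$

The coordinate $v_{yz}$ occurs only in these points, of which there are at most $m_{yz}$. Summing over them and using (8),

$$\langle w_y-w_z,v_{yz}\rangle=\frac{\sum_i(\alpha_i+\alpha_{iz})}{b_y\kappa_z}\le\frac{8\gamma_ym_{yz}}{b_y\kappa_z}\le\frac89c_y\Gamma\kappa_z.$$

The constraint at the anchor of $z$ gives $\langle w_z-w_y,u_z\rangle\ge b_z\gamma_z=\Gamma\kappa_z$. Moreover $c_y>0$, because $m_{yz}\ge1$. Consequently $\langle w_y-w_z,\bar x\rangle<0$, which contradicts (11). This proves the claim.

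**Second lower bound: counting.** The event in the claim has probability at least $1/4-e^{-N_z/2}\ge1/5$. Using $\Gamma\kappa_y=b_y\gamma_y$ and $C\le B_y^2/36$,

$$m_y\ge\frac{c_yb_y\Gamma}{9\gamma_y}\Big(\frac12-\kappa_y^2\Big)-C\ge\frac{c_yB_y\|B\odot\gamma\|}{72\gamma_y}-\frac{B_y^2}{18}.$$

By the choice of $c$,

$$5\mathcal W\ge\sum_y\frac{q_ym_y}{N_y}\ge\frac\Psi{72}-\frac\Phi{18}.$$

Eq. (10) gives $\Phi/18\le\mathcal W$, so $\mathcal W\ge\Psi/432$. ∎

### B.3 Proof of Cor. 1

Part (a) follows from (3), Thm. 2 and (6).

For (b), let $\omega_y\propto1/N_y$ be a probability vector and let $t_y:=N_y^{1-2a}$. Then

$$\Lambda^2=\mathbb E_\omega[t]\,\mathbb E_\omega[1/t]\le r:=\rho^{|1-2a|}.$$

Now take one small class and $\rho$ classes that are each $\rho$ times larger. The two groups each have $\omega$-mass $1/2$, so $\Lambda^2=(1+r)(1+1/r)/4\ge r/4$.

For (c), apply Thm. 2 with $q$ concentrated on each class in turn. If $\tau:=\max_y(\gamma_yN_y)^{-1}$, then $\tau\gamma_y\ge1/N_y$ for all $y$. Hence $\tau\|\gamma\|\ge(\sum_yN_y^{-2})^{1/2}$, with equality for $\gamma_y\propto1/N_y$. ∎

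### B.4 Proof of Prop. 1

Solve the program on $N+1$ examples, and let $P$ be its value. The multipliers now satisfy $\alpha_i\le\gamma_{y_i}/2$, with equality whenever $m(W;x_i,y_i)<\gamma_{y_i}$. In that case (9) holds directly.

Otherwise, the proof of (9) applies with the projection replaced by the proximal map of the remaining losses, which is also non-expansive. So (9) holds for every leave-one-out mistake.

Strong duality gives $\sum_i\alpha_i\gamma_{y_i}=P+\|W\|^2/2\le2P$. Therefore, for every $V$,

$$\sum_y\gamma_y^2M_y\le4P\le2\|V\|^2+2\sum_i\gamma_{y_i}^2\big(1-m(V;x_i,y_i)/\gamma_{y_i}\big)_+.$$

Take expectations, use the first inequality of (4) and $\pi_y\gamma_y^2=q_y/N$, and divide by $(N+1)/N$. ∎

## Appendix C: Proofs for the Learning Algorithm

### C.1 Proof of Thm. 3

Let $D:=\operatorname{diag}(o_y+\lambda)$ and $L:=D-A$, so that (7) reads $L\beta=\mathbf 1$. The matrix $AD^{-1}$ is non-negative with column sums below one. Hence $L^{-1}=D^{-1}\sum_{t\ge0}(AD^{-1})^t$ exists and is non-negative, and $\beta>0$.

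Every column of $L$ sums to $\lambda$, so every column of $L^{-1}$ sums to $1/\lambda$. Thus, for any sample and any vector $v$,

$$\|L^{-1}v\|_1\le\|v\|_1/\lambda. \tag{12}$$

Now compute $L$ and $\beta$ from $n+1$ examples. Fix an example $j$ of class $y$, and define

$$F_j:=\{z\ne y:g_z(x_j)=1\},\qquad s_j:=\sum_{z\in F_j}\beta_z.$$

Let $L'$ and $\beta'$ be computed without example $j$. With $\mathbf e_z$ denoting the standard basis,

$$L=L'+\sum_{z\in F_j}(\mathbf e_z-\mathbf e_y)\mathbf e_z^\top.$$

It follows that $L'(\beta'-\beta)=\sum_{z\in F_j}\beta_z(\mathbf e_z-\mathbf e_y)$. Applying (12) to $L'$ gives $\|\beta-\beta'\|_1\le2s_j/\lambda$.

Call $j$ *lost* if $g_y(x_j)=1$ but the classifier built from $\beta'$ misclassifies it. In that case $\beta'_z\ge\beta'_y$ for some $z\in F_j$, and so

$$\beta_y\le\beta_z+\|\beta-\beta'\|_1\le(1+2/\lambda)s_j.$$

On the other hand, row $y$ of (7) gives

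$$\sum_{j:y_j=y}s_j=\sum_zA_{yz}\beta_z<(o_y+\lambda)\beta_y.$$

Hence class $y$ has at most $(1+2/\lambda)(o_y+\lambda)$ lost examples. Every other leave-one-out mistake on class $y$ has $g_y(x_j)=0$. By exchangeability,

$$\pi_y\mathbb E\mathcal R_y\le\mathbb P[g_y=0,Y=y]+\Big(1+\frac2\lambda\Big)\Big(\mathbb P[g_y=1,Y\ne y]+\frac\lambda{n+1}\Big).$$

The two probabilities sum to $\varepsilon_y$. ∎

### C.2 Proof of Cor. 2

Let $n:=\lfloor N/2\rfloor$, so that $n+1\ge N/2$. Train the detectors on $n$ examples, and run Alg. 1 with $\lambda=2$ on another $n$.

For a realizable binary class of VC dimension $d$, the one-inclusion predictor has expected error at most $d/(n+1)$ [21]. Thm. 3 then gives $\pi_y\mathbb E\mathcal R_y\le(2d_y+4)/(n+1)$, which proves the first statement.

For inputs of norm at most $R$, separated with margin one by a vector of norm at most $B'$, the binary hard-margin SVM has expected error at most $R^2B'^2/(n+1)$ [17]. Under Asm. 1, apply this to the features $(x,1)$ and the separator $(2w_y^*,-1)$. The preceding calculation then holds with $8B_y^2+2$ in place of $d_y$. ∎

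### C.3 Proof of Thm. 4

Put $\ell:=\ln(4C/\delta)$ and $n:=\lfloor N/2\rfloor$. For a binomial variable $T$ with mean $\mu$, we use the Chernoff bounds

$$\mathbb P[T\ge t]\le e^{2\mu-t},\qquad\mathbb P[T\le t]\le e^{t-\mu/2}.$$

**Detectors.** Train them on $n$ examples with Hanneke's learner [22]. For a universal constant $K$, it gives $n\varepsilon_y\le K(d_y+\ell)$ except with probability $e^{-\ell}$. Given this event, the number of false alarms on $n$ held-out examples satisfies

$$o_y\le t_y:=2K(d_y+\ell)+\ell,$$

again except with probability $e^{-\ell}$.

**Ordering.** Start with $S=\{1,\dots,C\}$. Call $y\in S$ *removable* if at most $t_y$ held-out examples of class $y$ trigger a detector in $S\setminus\{y\}$. Repeatedly remove the removable class of smallest index, finishing arbitrarily if there is none. Let $\beta_y$ be the step at which $y$ is removed, and predict $\arg\max_y\beta_yg_y(x)$.

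If $o_z\le t_z$ for all $z$, a removable class always exists. Indeed, the relevant counts, summed over $y\in S$, are at most $\sum_{z\in S}o_z\le\sum_{z\in S}t_z$.

**Generalization.** Fix $y$. Condition on the detectors, all held-out labels, and the held-out inputs of the other classes. Let $n_y$ be the number of held-out examples of class $y$.

Run the ordering procedure with $y$ forbidden from removal, until no other class is removable. This produces a chain $S_0\supset S_1\supset\cdots$ that does not depend on the inputs of class $y$. The actual run follows this chain until it removes $y$.

Let $E_r$ be the set of inputs that trigger a detector in $S_r\setminus\{y\}$. These sets decrease with $r$. Consider the last $r$, if there is one, with

$$n_y\,\mathbb P[X\in E_r\mid Y=y]\ge2(t_y+\ell).$$

Except with probability $e^{-\ell}$, more than $t_y$ examples of class $y$ lie in this set, and hence in every earlier one. Then $y$ is not removable at any of these stages. Provided the procedure never gets stuck, it follows that

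$$\mathcal R_y\le\frac{\varepsilon_y}{\pi_y}+\frac{2(t_y+\ell)}{n_y}.$$

If $n\pi_y<4\ell$, the theorem is trivial for class $y$. Otherwise $n_y\ge n\pi_y/4$ except with probability $e^{-\ell}$. A union bound over these four events for each class completes the proof. ∎
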